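# How Many Edges Can Be Removed from a Dense Spin Glass? The Threshold for Losing the Marginals, and the Exact Error of Belief Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Removing edges from a graphical model can improve belief propagation (BP), but it also discards information. We quantify both effects for the Ising model on the complete graph with $N$ nodes. The couplings have variance $\beta^2/N$, the fields have fixed positive variance, and all are independent, centered, and uniform or Gaussian. We measure the mean squared error of the marginals as $N\to\infty$.

In the spin glass phase there is a threshold. If the weakest $o(N^{5/3})$ edges are removed, the exact marginals are asymptotically unchanged. If $\omega(N^{5/3})$ are removed, no algorithm of any running time can recover them from the pruned model. We compute the smallest possible error and show that BP with modified node functions approaches it. Above the threshold, while the removed fraction still vanishes, exact inference in the pruned model has twice this error. For random removal the threshold is of order $N$ edges. This establishes disorder chaos under edge removal at its optimal scale. The proof also shows that polynomials of degree $o(N)$ cannot beat message passing. Finally, we find the exact error of ordinary BP after any fixed number of iterations on the pruned graph and, in the limit of weak fields, the best number of edges to remove.

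## 1 INTRODUCTION

Belief propagation (BP) is exact on trees and can be badly wrong on dense graphs with strong couplings. Leisenberger et al. (2022) observed that deleting edges often repairs it. On complete graphs with random potentials they removed the weakest edges first and found a "channel" of intermediate graphs on which BP is most accurate. Their theorems concern the Bethe free energy and the partition function. They left open any guarantee for the marginals, and the question of how many edges to remove.

The difficulty is that removal matters where the exact marginals are least understood. With couplings of both signs, their ensemble is the Sherrington–Kirkpatrick (SK) model with random fields, and BP fails in its spin glass phase.

We analyze this ensemble at every temperature, for squared error and $N\to\infty$. Edges are removed either weakest first or at random. We answer three questions.

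(i) *How many edges can be removed before the marginals are lost?* This is decided by the sum $K_N$ of the removed squared couplings. Nothing is lost if $K_N\to0$. If $K_N\to\infty$, however slowly, every estimator based on the pruned model has error at least an explicit constant $\Delta$, which is positive exactly in the spin glass phase. The sum of all squared couplings is of order $N$, so the loss occurs very early.

(ii) *How should the pruned model be used?* Above the threshold, a variant of BP is asymptotically optimal among all algorithms. If the removed fraction vanishes, its error approaches $\Delta$, whereas exact inference in the pruned model has error $2\Delta$.

(iii) *How many edges should be removed for ordinary BP?* We give the exact limiting error for BP started from uniform messages. As the fields become weak, the optimum lies at an explicit intermediate graph for $1<\beta<\sqrt2$, and almost all edges should be removed for $\beta\ge\sqrt2$.

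The proof centers on the *root* of the distribution, which is roughly the point closest to the origin in the affine hull of its typical configurations. Hiding a few edges makes everything except the root unpredictable. We then identify the root by running a heat equation backwards. This step needs the Parisi formula for the free energy, but neither ultrametricity nor a perturbation of the model.

Sec. 2 gives the background and Sec. 3 the results. Sec. 4 compares them with the published experiments, and Sec. 5 concludes. Proofs are in Appendix A, and quoted results are in Appendix B.

## 2 BACKGROUND

### 2.1 PROBABILISTIC GRAPHICAL MODELS

We consider the distribution

$$P(x)=\frac1{\mathcal Z}\exp\Big(\sum_{i<j}J_{ij}x_ix_j+\sum_i\theta_ix_i\Big),\qquad x\in\{\pm1\}^N,$$

with $J_{ij}=\beta g_{ij}/\sqrt N$ and $\theta_i=h\tau_i$, where $\beta,h>0$ are fixed. The families $(g_{ij})$ and $(\tau_i)$ are independent. Each is i.i.d., and either standard Gaussian or uniform on $[-\sqrt3,\sqrt3]$.

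We write $\langle\cdot\rangle$ and $\operatorname{Var}$ for the mean and variance under $P$, and $\mathbb E$ for the expectation over all other randomness. The marginals are encoded by $m_i=\langle x_i\rangle=2P_i(+1)-1$. For vectors we set

$$(v,w)=\frac1N\sum_iv_iw_i,\qquad \|v\|^2=(v,v),\qquad \operatorname{err}(v)=\mathbb E\|m-v\|^2 .$$

Throughout, $\theta$ is a copy of $\theta_1$ and $Z$ is an independent standard Gaussian. Constants $C$ may change from line to line.

### 2.2 BELIEF PROPAGATION

Fix *node functions* $\varphi_k:\mathbb R\to[-1,1]$, each with two bounded derivatives. Starting from $b_i^0=b^0_{i\to j}=\theta_i$, *message passing* computes

$$\begin{aligned}
\nu^{k+1}_{l\to i}&=\operatorname{artanh}\big(\tanh(J_{li})\,\varphi_k(b^k_{l\to i})\big),\\
b_i^{k+1}&=\theta_i+\sum_{l\ne i}\nu^{k+1}_{l\to i},\qquad b^{k+1}_{i\to j}=b_i^{k+1}-\nu^{k+1}_{j\to i}.
\end{aligned}\tag{1}$$

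Its output after $k$ iterations is $v_i^k=\varphi_k(b_i^k)$. The choice $\varphi_k=\tanh$ is ordinary BP with uniform initial messages and parallel updates.

### 2.3 THE PARISI FORMULA

For a probability measure $\zeta$ on $[0,1]$, write $\zeta(s)=\zeta([0,s])$ and let $\Phi_\zeta$ solve

$$\partial_s\Phi=-\tfrac{\beta^2}{2}\big(\Phi''+\zeta(s)(\Phi')^2\big),\qquad\Phi(1,t)=\log(2\cosh t),$$

where primes denote derivatives in $t$. The Parisi formula states that

$$\lim_{N\to\infty}\frac1N\mathbb E\log\mathcal Z=\min_\zeta\Big\{\mathbb E\,\Phi_\zeta(0,\theta)-\frac{\beta^2}2\int_0^1s\,\zeta(s)\,ds\Big\}.\tag{2}$$

From now on $\zeta$ is the unique minimizer and $\Phi=\Phi_\zeta$. Put

$$q_0=\min\operatorname{supp}\zeta,\qquad Q=\int q\,\zeta(dq),\qquad \Delta=Q-q_0,\qquad F_s=\Phi'(s,\cdot).$$

The *spin glass phase* is the set of parameters with $\Delta>0$, that is, where $\zeta$ is not a point mass. It contains every $\beta>1$ when $h$ is small enough (Theorem 3).

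Let $H_sf(t)=\mathbb Ef(t+\beta\sqrt sZ)$. Then $F_s=H_{q_0-s}F_{q_0}$ for $s\le q_0$. Appendix B provides a $C^1$ function $\gamma$ on $[0,1]$ such that

$$\gamma(s)=\mathbb E\,F_s(\theta+\beta\sqrt sZ)^2\quad\text{for }s\le q_0,\tag{3}$$

$$\operatorname{supp}\zeta\subset(0,1),\qquad \gamma(s)=s\ \text{ and }\ \gamma'(s)\le1\ \text{ on }\operatorname{supp}\zeta,\qquad \mathbb EF_0'(\theta)=1-Q.\tag{4}$$

### 2.4 RELATED WORK

Edge deletion was first used to make exact inference cheaper (Kjaerulff, 1994; van Engelen, 1997; Choi and Darwiche, 2006). Leisenberger et al. (2022) proposed it as a way to improve BP and derived the weakest-first rule from the Bethe free energy.

The sensitivity of a spin glass to its couplings is called disorder chaos. The closest result is due to Chen (2013), who proved chaos in the SK model with fields when a *fixed* fraction $\varepsilon$ of the coupling variance is redrawn. The fixed-point equation for $u(p)$ in Sec. 3.3 appears there. Without fields, Chatterjee (2009) allowed $\varepsilon\gg1/\log N$. His variance identity, combined with the recent fluctuation exponent of OpenAI (2026), gives $\varepsilon\ge N^{-2/3+o(1)}$, again without fields. These statements concern Gaussian perturbations. For edge removal in the presence of fields we reach $\varepsilon\gg1/N$, which is optimal. To our knowledge, this scale had been reached only in other models, such as pure spherical ones at low temperature (Subag, 2017).

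Equations for ancestor states go back to Mézard and Virasoro (1985) and Chen et al. (2023). Building on Bolthausen (2014), Sellke (2021) used the zero-temperature analogue of $F_{q_0}$ as a node function in an optimization algorithm. He described this heuristically as locating the root of the tree of states. We take that idea from him and prove that the root governs the exact marginals.

El Alaoui et al. (2022) used chaos to rule out stable samplers. Fu et al. (2026) study the degree-$o(N)$ optimality of message passing for estimating a planted signal. Our Lemma 2 is a perturbation argument in the style of Aizenman and Wehr (1990), and Lemma 6 uses the self-avoiding iteration of Chen and Tang (2021).

## 3 THEORETICAL ANALYSIS

### 3.1 PROBLEM SPECIFICATION

We remove each edge with probability $\pi_N$ by one of two rules.

- `WEAKEST` removes all edges for which $|g_{ij}|$ is below its $\pi_N$-quantile. This is the threshold form of the `BETHE-OPT` rule of Leisenberger et al. (2022). Their connectivity constraint is inactive with high probability when $\pi_N$ is bounded away from $1$.
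- `RANDOM` removes edges independently of the model.

The pruned model keeps all other couplings and all fields. Its distribution is $P'$ and its exact marginals are $m'$. Define the retained fraction of the variance and the removed weight by

$$p_N=\mathbb E\big[g_{12}^2\mathbf 1\{\text{edge }12\text{ is kept}\}\big],\qquad K_N=\mathbb E\sum_{e\text{ removed}}J_e^2 .$$

If $M$ edges are removed in expectation, then

$$K_N\asymp M^3/N^5\ \text{ for WEAKEST},\qquad K_N\asymp M/N\ \text{ for RANDOM}.\tag{5}$$

An *estimator from the pruned model* is any randomized function of the fields, the retained couplings, and the positions and magnitudes of the removed couplings. Only the signs of the removed couplings are withheld. There is no restriction on running time.

### 3.2 THE ROOT OF THE DISTRIBUTION

In this subsection the law of $g_{ij}$ may depend on $N$, provided it is symmetric, uniformly sub-Gaussian, and has variance tending to $1$. The lemmas therefore also apply to a pruned model with $p_N\to1$.

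**Lemma 1.** *For every bounded measurable $\psi$ and $x\sim P$,*
$$\frac1N\sum_i x_i\psi(\theta_i)\to\mathbb E[\psi(\theta)F_0(\theta)]\quad\text{in probability}.$$
*Moreover, $\mathbb E\|m\|^2\to Q$.*

In particular, $w^0=(\operatorname{sign}\theta_i)_i$ satisfies $(x,w^0)\to c_*:=\mathbb E|F_0(\theta)|>0$.

A sequence of random vectors $w$ with $\|w\|$ uniformly bounded is **rigid** if $\mathbb E\operatorname{Var}[(x,w)]\to0$. The vector may depend on the model and on extra randomness, and $x\sim P$ is drawn afterwards.

For fixed $K$, let $J^K$ be obtained from $J$ by selecting each edge with probability $K/N$ and redrawing the signs of the selected edges. A vector $w(J)\in[-1,1]^N$ is **robust** if $\mathbb E\|w(J)-w(J^K)\|^2\to0$ for every fixed $K$. Both evaluations use the same fields and the same extra randomness, which is independent of the model.

**Lemma 2.**

*(a) Hide each edge by a common rule that depends only on $|g_e|$ and an independent coin. Put $\kappa=\frac1N\mathbb E\sum_{e\text{ hidden}}\min(g_e^2,1)$. If $w\in[-1,1]^N$ is computed without the signs of the hidden edges, then*
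$$\mathbb E\operatorname{Var}[(x,w)]\le C\kappa^{-1/2}+o(1),$$
*uniformly in $w$ and in the rule.*

*(b) Robust vectors are rigid.*

A **root** of $P$ is a rigid vector $\rho$ such that $(m-\rho,w)\to0$ in probability for every rigid $w$. These definitions make sense for any sequence of random distributions on $\{\pm1\}^N$.

**Lemma 3.** *Let $P$ be such a sequence, and let $\Sigma$ be its covariance matrix divided by $N$.*

*(a) Every subsequence has a further subsequence along which $\rho=(I+\lambda_N\Sigma)^{-1}m$ is a root, for suitable deterministic $\lambda_N$. It satisfies $\|\rho\|\le1$ and $\max_i|\rho_i|\le2N^{1/4}$.*

*(b) Any two roots satisfy $\mathbb E\|\rho-\tilde\rho\|^2\to0$.*

*(c) If $\tilde P\propto e^YP$ and $\langle e^{2|Y|}\rangle$ is tight, then $P$ and $\tilde P$ have the same rigid vectors and the same roots.*

Part (c) applies when we add edges whose signs are fair and independent of everything else, and whose sum $\sum J_e^2$ is tight. Indeed, averaging $\langle e^{\pm2Y}\rangle$ over those signs gives at most $\exp(2\sum J_e^2)$.

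Let $P^{(i)}$ be the model with $\theta_i$ and all couplings at $i$ set to zero. Apply Lemma 3(a) to $P^{(1)}$, and use the same $\lambda_N$ to obtain roots $\rho^{(i)}$ of all $P^{(i)}$. Each is also a root of $P$ by (c). Put

$$\rho=\frac1N\sum_i\rho^{(i)},\qquad y_i=\sum_{j\ne i}J_{ij}\rho^{(i)}_j .$$

By (b) and symmetry, $\mathbb E\|\rho-\rho^{(1)}\|^2\to0$, so $\rho$ is a root of $P$. All statements involving $\rho$ refer to this subsequence. The limits we obtain do not depend on the subsequence, so statements without $\rho$ hold for the full sequence.

**Lemma 4.** *We have $\gamma(s)>s$ for $s<q_0$. Furthermore, let $u>0$ and let $f:\mathbb R\to[-1,1]$ be continuous with*
$$H_uf(\theta)=F_0(\theta)\ \text{ almost surely},\qquad \mathbb Ef(\theta+\beta\sqrt uZ)^2\le u .$$
*Then $u=q_0$ and $f=F_{q_0}$.*

**Lemma 5.** *$\|\rho\|^2\to q_0$ in probability, and $\mathbb E\big(\rho_1-F_{q_0}(\theta_1+y_1)\big)^2\to0$.*

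We now turn to message passing. Call a matrix *derived* if it is obtained from $J$ by pruning, by redrawing hidden signs, by both, or by neither.

**Lemma 6.** *Run (1) on a derived matrix $A$. For every fixed $k$ there is a vector $v^{k,(1)}\in[-1,1]^N$ that does not depend on $\theta_1$ or on the edges at node $1$, such that*
$$\mathbb E\|v^k-v^{k,(1)}\|^2\to0,\qquad \mathbb E\Big(b_1^{k+1}-\theta_1-\sum_{l\ne1}A_{1l}v_l^{k,(1)}\Big)^2\to0 .$$

Below, all Gaussian pairs are centered and independent of $\theta$, and all recursions start from $0$ at $k=-1$.

**Lemma 7.** *Let $A,\tilde A$ be derived matrices for which $N\beta^{-2}\,\mathbb E\big(A_e^2,\tilde A_e^2,A_e\tilde A_e\big)\to(p,\tilde p,\sigma)$. Let $v^k,\tilde v^k$ be the outputs of (1) on them, with node functions $\varphi_k,\tilde\varphi_k$. Then, in probability,*

$$\begin{aligned}
\|v^k\|^2&\to r_k=\mathbb E\,\varphi_k(\theta+\beta Y)^2,\\
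(\rho,v^k)&\to c_k=\mathbb E\,F_{q_0}(\theta+\beta X)\,\varphi_k(\theta+\beta Y),\\
(v^k,\tilde v^k)&\to d_k=\mathbb E\,\varphi_k(\theta+\beta Y)\,\tilde\varphi_k(\theta+\beta\tilde Y).
\end{aligned}\tag{6}$$

*Here $X,Y,\tilde Y$ have variances $q_0,\ pr_{k-1},\ \tilde p\tilde r_{k-1}$, with $\tilde r_k$ defined like $r_k$. The covariances are $\mathbb EXY=pc_{k-1}$ and $\mathbb EY\tilde Y=\sigma d_{k-1}$. Moreover,*

$$\operatorname{err}(v^k)\to Q+r_k-2c_k.\tag{7}$$

### 3.3 MAIN RESULTS

For $p\in[0,1]$ put $u_{-1}=0$ and $u_k=\gamma(pu_{k-1})$. Since $\gamma$ is increasing and $\gamma(q_0)=q_0$, this sequence increases to a limit $u(p)\le q_0$ with $u(p)=\gamma(pu(p))$. Lemma 4 gives $u(1)=q_0$.

**Theorem 1.** *Consider the model of Sec. 2.1 with any $\beta,h>0$. Prune it by `WEAKEST` or `RANDOM`, with $p_N\to p$.*

*(a) If $K_N\to0$, then $\operatorname{err}(m')\to0$.*

*(b) If $K_N\to\infty$, then the smallest error of any estimator from the pruned model converges to*
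$$Q-u(p)\ \ge\ \Delta .$$
*Message passing on the pruned graph with $\varphi_k=F_{pu_{k-1}}$ has limiting error $Q-u_k$, which tends to this optimum as $k\to\infty$.*

*(c) If $K_N\to\infty$ and $p=1$, then the optimum is $\Delta$, while $\operatorname{err}(m')\to2\Delta$. Moreover, independent samples $x\sim P$ and $x'\sim P'$ satisfy $(x,x')\to q_0$ in probability.*

By (5), the threshold in the spin glass phase is of order $N^{5/3}$ edges for `WEAKEST` and $N$ edges for `RANDOM`. The node functions in (b) depend only on $\beta$, $p$ and the law of the fields.

The same mechanism limits estimators that see every coupling.

**Corollary 1.** *In the model of Sec. 2.1, let each $v_i$ be a polynomial in $J$ of degree at most $D_N=o(N)$, with coefficients that may depend on the fields. Then $\liminf\operatorname{err}(v)\ge\Delta$. For Gaussian couplings the order of the degree is optimal, because degree $LN$ achieves error at most $\beta^2/(2L)$.*

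Our last two results concern ordinary BP.

**Theorem 2.** *Under the assumptions of Theorem 1, and with no condition on $K_N$, the error of BP after $k$ iterations on the pruned graph converges to $Q+r_k-2c_k$. Here $r_k,c_k$ are given by (6) with $\varphi_k=\tanh$. The limit depends on the removal rule only through $p$. For $\beta<1$ and $p=1$ it tends to $0$ as $k\to\infty$.*

Write $\mathcal E_h(p)=\limsup_{k\to\infty}(Q+r_k-2c_k)$ for the long-run error of BP.

**Theorem 3.** *Fix $\beta>1$. As $h\to0$ and $p\to\bar p\in[0,1]$,*

$$\frac{\mathcal E_h(p)-Q}{h^2}\to\begin{cases}\dfrac1{1-\beta^2\bar p}-\dfrac{2}{\beta(1-\beta\bar p)}&\text{if }\beta^2\bar p<1,\\[2mm]+\infty&\text{otherwise.}\end{cases}\tag{8}$$

*Consequently, any $p_h$ that minimizes $\mathcal E_h$ up to $o(h^2)$ converges to*

$$p^*=\max\Big\{0,\ \frac{\sqrt2-\beta}{(\sqrt2-1)\beta^2}\Big\}.$$

*Furthermore, as $h\to0$ we have $\Delta\to1-1/\beta$ and $\mathcal E_h(p^*)-\Delta\to0$, whereas $\liminf(\mathcal E_h(1)-\Delta)>0$.*

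For $\beta>1$ and weak fields, pruning therefore improves BP by an amount that does not vanish with $h$.

## 4 COMPARISON WITH EXPERIMENTS

We ran no new experiments. Leisenberger et al. (2022) draw the couplings of their general models uniformly from $[-\hat J,\hat J]$, which corresponds to $\beta=\hat J\sqrt{N/3}$. For uniform couplings, `WEAKEST` gives $p=1-\pi^3$. Theorem 3 then yields the following optimal fractions of removed edges in the weak-field limit.

| $\beta$ | 1.05 | 1.1 | 1.2 | 1.3 | $\ge\sqrt2$ |
|---|---|---|---|---|---|
| retained variance $p^*$ | 0.80 | 0.63 | 0.36 | 0.16 | 0 |
| removed edges $(1-p^*)^{1/3}$ | 0.59 | 0.72 | 0.86 | 0.94 | 1 |

Together with Theorem 2, this matches the pattern they report: no need for removal at weak couplings, then a channel of intermediate graphs, then a preference for very sparse graphs.

Formula (8) separates two effects. The large gain comes from pruning until $\beta^2p<1$. This stops BP from producing polarized beliefs that are almost uncorrelated with the exact marginals. The position of the optimum inside that region is a finer effect, of order $h^2$.

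The comparison is qualitative. Their experiments use $N=10$, the $l^1$-error, and random initialization and scheduling.

## 5 CONCLUSION

In a dense spin glass with random fields, the exact marginals have two parts. Message passing computes one of them, the root. The other becomes unpredictable as soon as the removed squared couplings have a diverging sum. This determines how many edges can be removed, the best use of the pruned model, and the error of BP on it.

Our results do not cover attractive models or sparse graphs. They also do not cover rules that use the signs of the removed couplings, such as the Chow–Liu criterion or a compensation of the fields computed from the full model. The critical window, where $K_N$ is of order one, remains open.

## APPENDIX A – PROOFS

### PROOF OF LEMMA 1

Assume $|\psi|\le1$. Put $S=\frac1N\sum_ix_i\psi(\theta_i)$ and $c=\mathbb E\psi(\theta)F_0(\theta)$. Let $A_N(\lambda)$ be $\frac1N\log\mathcal Z$ for the fields $\theta_i+\lambda\psi(\theta_i)$. Its variance is $O(1/N)$ by the Efron–Stein inequality. By Fact 2, it converges in probability to the value $A(\lambda)$ of (2) for these fields.

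Insert the minimizer for $\lambda=0$ into that formula. Since $\Phi''\le1$,
$$A(\lambda)\le A(0)+\lambda c+\lambda^2/2 .$$
For $\delta>0$, Markov's inequality gives
$$P\big(\pm(S-c)>\delta\big)\le\exp\big(N[A_N(\pm\delta)-A_N(0)\mp\delta c-\delta^2]\big).$$
The bracket converges to a limit of at most $-\delta^2/2$. This proves the first claim.

Let $a_N(t)$ be the expectation of $m_1$ when $\theta_1$ is set to $t$. Then $a_N,a_N',a_N''$ are uniformly bounded, and $\mathbb Em_1^2=1-\mathbb Ea_N'(\theta)$. The first claim gives $\mathbb E[\psi(\theta)(a_N-F_0)(\theta)]\to0$ for all $\psi$. By Arzelà–Ascoli, $a_N\to F_0$ and $a_N'\to F_0'$ on the support of $\theta$, which is an interval. Now (4) gives $\mathbb Em_1^2\to Q$. □

### PROOF OF LEMMA 2

(a) We may assume $\kappa\ge1$. Let $\mathcal V$ be the $\sigma$-field generated by everything except the hidden signs. Given $\mathcal V$, these signs $s_e$ are independent and fair. Put
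$$a_e=\tfrac1N\min(g_e^2,1)\mathbf 1\{e\text{ hidden}\},\qquad S(z)=\frac1\kappa\sum_{i<j}a_{ij}z_iz_j,\qquad L=\frac1\kappa\sum_ea_e .$$
The $a_e$ are i.i.d. and lie in $[0,1/N]$. Their variances sum to at most $\kappa/N$, and each moment of $L$ is bounded.

For $z\in[-1,1]^N$ we have $\mathbb ES(z)=(z,\mathbf 1)^2+O(1/N)$. The function $S-\mathbb ES$ is affine in each coordinate, so its extremes are attained on $\{\pm1\}^N$. Bernstein's inequality and a union bound over these $2^N$ points give
$$\mathbb E\sup_{z\in[-1,1]^N}\big|S(z)-(z,\mathbf 1)^2\big|\le C\kappa^{-1/2}+C/N.\tag{9}$$

Let $B(x)=S(w_1x_1,\dots,w_Nx_N)$. This function is $\mathcal V$-measurable and bounded by $L$. As a function of $J_{ij}$, the mean $\langle B\rangle$ has derivative $\operatorname{Cov}(B,x_ix_j)$ and second derivative $O(L)$. For a hidden edge $e=ij$, Taylor's formula therefore gives
$$\mathbb E[s_e\langle B\rangle\mid\mathcal V]=|J_e|\,\mathbb E[\operatorname{Cov}(B,x_ix_j)\mid\mathcal V]+O(LJ_e^2).$$
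Multiply by $a_ew_iw_j/|J_e|$ and sum over the edges with $a_e>0$. The covariances add up to $\kappa\operatorname{Var}B$. Since $a_e^2/J_e^2\le a_e/\beta^2$, Cauchy–Schwarz bounds the left side by $L\sqrt{\kappa L}/\beta$. The error terms total at most $C\kappa L^2\max_e|J_e|$. Hence
$$\mathbb E\operatorname{Var}B\le C\kappa^{-1/2}+o(1).$$
By (9), the same bound holds for $\mathbb E\operatorname{Var}[(x,w)^2]$.

Apply this to the vectors $(w\pm w^0)/2$ and subtract the two squares. The bound then holds for the product $(x,w)(x,w^0)$. Since $(x,w^0)\to c_*>0$, it holds for $(x,w)$.

(b) Hide each edge with probability $K/N$, so that $\kappa\ge K/C$. Let $\bar w=\mathbb E[w\mid\mathcal V]$. Then
$$\mathbb E\|w-\bar w\|^2=\tfrac12\mathbb E\|w(J)-w(J^K)\|^2\to0 .$$
Part (a) applied to $\bar w$ gives $\limsup\mathbb E\operatorname{Var}[(x,w)]\le CK^{-1/2}$. Let $K\to\infty$. □

### PROOF OF LEMMA 3

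(a) Note that $\operatorname{Var}[(x,w)]=(w,\Sigma w)$. Put $\rho_\lambda=(I+\lambda\Sigma)^{-1}m$ and $t_N(\lambda)=\mathbb E(m,\rho_\lambda)$. For $1\le\lambda\le\lambda'$, the spectral theorem gives
$$\|\rho_\lambda\|\le1,\qquad(\rho_\lambda,\Sigma\rho_\lambda)\le1/\lambda,\qquad\mathbb E\|\rho_\lambda-\rho_{\lambda'}\|^2\le t_N(\lambda)-t_N(\lambda').$$
We have $\rho_\lambda=m-\lambda\Sigma\rho_\lambda$ and $(\Sigma\rho_\lambda)_i=\operatorname{Cov}(x_i,(x,\rho_\lambda))$. So the entries of $\rho_\lambda$ are at most $1+\sqrt\lambda$ in absolute value.

Pass to a subsequence on which $t_N(\lambda)\to t(\lambda)$ for all integers $\lambda\ge1$. The limits decrease to some $t(\infty)$. Choose $\lambda_N\le\sqrt N$ tending to infinity so slowly that $t_N(\lambda_N)\to t(\infty)$. Then $\rho=\rho_{\lambda_N}$ is rigid. For rigid $w$ and fixed $\lambda$,
$$|(m-\rho_\lambda,w)|=\lambda|(\Sigma\rho_\lambda,w)|\le\sqrt{\lambda\,(w,\Sigma w)}\to0 .$$
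Also $\limsup\mathbb E\|\rho_\lambda-\rho\|^2\le t(\lambda)-t(\infty)$. Letting $\lambda\to\infty$ shows that $\rho$ is a root.

(b) The vector $w=\rho-\tilde\rho$ is rigid, and $\|w\|^2=(m-\tilde\rho,w)-(m-\rho,w)$.

(c) For any set $E$ of configurations, the Cauchy–Schwarz and Jensen inequalities give
$$\tilde P(E)\le\langle e^{-Y}\rangle\sqrt{\langle e^{2Y}\rangle P(E)},\qquad P(E)\le\sqrt{\langle e^Y\rangle\langle e^{-Y}\rangle\tilde P(E)} .$$
Thus $(x,w)$ concentrates under $P$ if and only if it concentrates under $\tilde P$, and then at the same value. Both claims follow. □

### PROOF OF LEMMA 4

For $u>0$ and bounded, continuous, nonconstant $f$, define
$$\Gamma_f(s)=\mathbb E\,(H_{u-s}f)(\theta+\beta\sqrt sZ)^2,\qquad 0\le s\le u .$$
Expand $z\mapsto f(\theta+\beta\sqrt uz)$ in Hermite polynomials. This gives $\Gamma_f(s)=\sum_n\alpha_n(s/u)^n$ with $\alpha_n\ge0$. Since $f$ is not affine, $\alpha_n>0$ for some $n\ge2$, so $\Gamma_f$ is strictly convex.

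Taking $u=q_0$ and $f=F_{q_0}$ shows that $\gamma$ is strictly convex on $[0,q_0]$. Since $\gamma(q_0)=q_0$ and $\gamma'(q_0)\le1$, we get $\gamma(s)>s$ for $s<q_0$.

Now let $u,f$ be as in the statement. The functions $H_uf$ and $F_0=H_{q_0}F_{q_0}$ are entire and agree on an interval, so they are equal. In particular, $f$ is nonconstant. Each $H_s$ is injective on bounded continuous functions, as the Fourier transform shows.

If $u\le q_0$, injectivity gives $f=F_u$. The hypothesis then reads $\gamma(u)\le u$, which forces $u=q_0$.

Suppose $u>q_0$. Then $F_{q_0}=H_{u-q_0}f$, and there are two cases.

*Case 1: $q_0$ is not isolated in $\operatorname{supp}\zeta$.* Then $\gamma(s)=s$ along a sequence tending to $q_0$, so $\gamma'(q_0)=1$. The strictly convex function $\Gamma_f$ agrees with $\gamma$ on $[0,q_0]$, so it is tangent to the diagonal at $q_0$. Hence $\Gamma_f(u)>u$, contrary to the hypothesis.

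*Case 2: $q_0$ is isolated.* Then $\zeta(s)=a>0$ on some interval $[q_0,q_1)$. By Fact 1,
$$e^{a\Phi(q_0,\cdot)}=H_{q_1-q_0}\,e^{a\Phi(q_1,\cdot)} .$$
Since $\Phi(q_1,\cdot)$ is Lipschitz, the right side is entire, with modulus at most $e^{C(1+|z|^2)}$. The function $F_{q_0}=H_{u-q_0}f$ is entire, and so is its primitive $\Phi(q_0,\cdot)$. The identity therefore holds on $\mathbb C$ and gives $\operatorname{Re}\Phi(q_0,z)\le C(1+|z|^2)$. By the Borel–Carathéodory theorem, $\Phi(q_0,\cdot)$ is a polynomial of degree at most two. This is impossible, because $F_{q_0}$ is bounded and strictly increasing. □

### PROOF OF LEMMA 5

Put $U_i=\|\rho^{(i)}\|^2$, so that $U_1-\|\rho\|^2\to0$. The vector $w^0$ is rigid, so $(\rho^{(1)},w^0)\to c_*$. Hence $U_1\ge c_*^2/2$ with probability tending to one.

*Step 1: adding one node.* Let $\langle\cdot\rangle_1$ denote the mean under $P^{(1)}$, and let $\xi=(J_{1j})_{j\ne1}$. With the ordinary dot product,
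$$m_1=\frac{\langle\sinh(\theta_1+\xi\cdot x)\rangle_1}{\langle\cosh(\theta_1+\xi\cdot x)\rangle_1},\qquad y_1=\xi\cdot\rho^{(1)} .$$
Let $\psi$ be smooth with compact support. For $n\le3$, the $n$-th derivative of $m_1\psi(U_1,\theta_1,y_1)$ in $\xi_j$ is $O(1+|\rho^{(1)}_j|^n)$. Replace the $\xi_j$ one at a time by Gaussians of variance $\beta^2/N$. By Lemma 3(a), the expectation changes by $O(N^{-1/4}+|\mathbb Eg_{12}^2-1|)$. The same holds without the factor $m_1$. For this step we may therefore take $\xi$ Gaussian.

Write $\xi=\xi^\perp+y_1\rho^{(1)}/(NU_1)$. Given $P^{(1)}$, the variable $y_1$ is Gaussian with variance $\beta^2U_1$ and is independent of $\xi^\perp$. Also
$$\xi\cdot x=y_1+\xi^\perp\cdot x+\epsilon(x),\qquad\epsilon(x)=\frac{y_1}{U_1}\big((x,\rho^{(1)})-U_1\big).$$
Since $\rho^{(1)}$ is a root, $\epsilon\to0$ in probability under $P^{(1)}$. Both $\sup_x|\epsilon(x)|$ and $\langle e^{2|\xi\cdot x|}\rangle_1$ are tight, and the denominator of $m_1$ is at least one. By Cauchy–Schwarz, dropping $\epsilon$ changes $m_1$ by $o(1)$ in probability. Define
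$$G_N(t)=\mathbb E_{\xi^\perp}\frac{\langle\sinh(t+\xi^\perp\cdot x)\rangle_1}{\langle\cosh(t+\xi^\perp\cdot x)\rangle_1},$$
with $G_N=0$ if $U_1=0$. This is a $1$-Lipschitz function with values in $[-1,1]$, determined by $P^{(1)}$.

Such functions form a compact space under locally uniform convergence. Along a further subsequence, $(U_1,G_N)$ therefore converges in law to some $(U,G)$ with $U>0$. Put $f_U=\mathbb E[G\mid U]$ and $W=\beta\sqrt UZ$, with $\theta,Z$ independent of $(U,G)$. We have shown that $(U_1,\theta_1,y_1)$ converges in law to $(U,\theta,W)$, and that
$$\mathbb E[m_1\psi(U_1,\theta_1,y_1)]\to\mathbb E[f_U(\theta+W)\,\psi(U,\theta,W)].\tag{10}$$
By tightness, (10) extends to all bounded continuous $\psi$.

*Step 2: the heat equation.* Take $\psi=\chi(U)\psi_0(\theta)$ with $\chi,\psi_0$ bounded and continuous. By symmetry and Lemma 1, the left side of (10) equals
$$\mathbb E\Big[\chi(\|\rho\|^2)\frac1N\sum_im_i\psi_0(\theta_i)\Big]+o(1)\ \to\ \mathbb E\chi(U)\cdot\mathbb E\psi_0(\theta)F_0(\theta).$$
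Hence $H_Uf_U(\theta)=F_0(\theta)$ almost surely.

*Step 3: the norm inequality.* Let $\psi$ be Lipschitz with values in $[-1,1]$, and put $w_i=\psi(U_i,\theta_i,y_i)$. We claim that $w$ is robust.

The distributions $P^{(1)}(J)$ and $P^{(1)}(J^K)$ both arise by adding the selected edges to one common model. The squared couplings of these edges have a tight sum. By Lemma 3(b,c),
$$\mathbb E\|\rho^{(1)}(J)-\rho^{(1)}(J^K)\|^2\to0 .$$
The first rows of $J$ and $J^K$ are independent of these two vectors. So $y_1$ changes by $o(1)+O(K/N)$ in mean square, which proves the claim.

By Lemma 2(b), $w$ is rigid, so $(m-\rho,w)\to0$. For continuous $\chi\ge0$, symmetry and (10) give
$$0\le\mathbb E\big[\chi(\|\rho\|^2)\,\|\rho-w\|^2\big]\to\mathbb E\big[\chi(U)\big(U-2f_U(\theta+W)\psi+\psi^2\big)\big],\tag{11}$$
where $\psi$ is evaluated at $(U,\theta,W)$. Let $\psi$ approach $f_U(\theta+W)$ in $L^2$. We obtain $\mathbb E[f_U(\theta+W)^2\mid U]\le U$ almost surely.

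*Step 4: conclusion.* By Steps 2 and 3, Lemma 4 applies for almost every value of $U$. Thus $U=q_0$ and $f_U=F_{q_0}$. In (11), take $\chi=1$ and $\psi=F_{q_0}(\theta+W)$. The limit is $q_0-\gamma(q_0)=0$. These conclusions hold for every choice of the further subsequence, which proves the lemma. □

### PROOF OF LEMMA 6

For $i\notin S$, define self-avoiding fields by
$$a^0_{i,S}=\theta_i,\qquad a^{k+1}_{i,S}=\theta_i+\sum_{l\notin S\cup\{i\}}A_{il}\,\varphi_k\big(a^k_{l,S\cup\{i\}}\big).$$
The factors $\varphi_k(\cdot)$ are independent of row $i$, so second moments add. Induction on $k$ gives two estimates, uniformly in $S$.

1. Adding one node to $S$ changes $a^k_{i,S}$ by $O(1/N)$ in mean square.
2. Resampling the entry of an edge $e$ changes $a^k_{i,S}$ in mean square by $O(1/N)$ if $i\in e$, and by $O(1/N^2)$ otherwise.

In the first estimate, the induction step yields $\frac CN(1+N\cdot\frac CN)$. In the second, only one summand changes if $i\in e$. Otherwise the step yields $\frac CN(2\cdot\frac CN+N\cdot\frac C{N^2})$.

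Put $a_i^k=a^k_{i,\emptyset}$, $v_l^{k,(1)}=\varphi_k(a^k_{l,\{1\}})$ for $l\ne1$, and $v_1^{k,(1)}=0$. By the first estimate, it suffices to prove that $b_i^k-a_i^k\to0$ in $L^2$ for all $k$.

Let $a^0_{l\to i}=\theta_l$ and $a^k_{l\to i}=a_l^k-A_{li}\varphi_{k-1}(a^{k-1}_{i,\{l\}})$. Fix $i$ and put
$$D_l=\varphi_k(a^k_{l\to i})-\varphi_k(a^k_{l,\{i\}}).$$
Then $D_l$ does not depend on $A_{li}$, and $\mathbb ED_l^2=O(1/N)$. For $j\ne l$, let $D_{l,j}$ be $D_l$ minus its average over $A_{ji}$. The computation behind the second estimate gives $\mathbb ED_{l,j}^2=O(N^{-2})$. Since the entries are centered and independent,
$$|\mathbb E[A_{li}A_{ji}D_lD_j]|=|\mathbb E[(A_{li}D_{l,j})(A_{ji}D_{j,l})]|=O(N^{-3}).$$
Thus $\mathbb E(\sum_lA_{li}D_l)^2=O(1/N)$, which means that
$$a_i^{k+1}=\theta_i+\sum_lA_{li}\varphi_k(a^k_{l\to i})+o(1)\quad\text{in }L^2.\tag{12}$$

We now compare with (1) by induction on $k$, starting from $b^0=a^0$. The messages satisfy
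$$|\nu^{k+1}_{l\to i}|\le|A_{li}|,\qquad\nu^{k+1}_{l\to i}=A_{li}\varphi_k(b^k_{l\to i})+O(|A_{li}|^3).$$
For $k\ge1$, the induction hypothesis gives $\nu^k_{i\to l}=A_{li}\big(\varphi_{k-1}(a^{k-1}_{i,\{l\}})+\delta_{li}\big)$, where $|\delta_{li}|\le2$ and $\delta_{li}\to0$ in probability. Since $\varphi_k'$ and $\varphi_k''$ are bounded,
$$\varphi_k(b^k_{l\to i})-\varphi_k(a^k_{l\to i})=\varphi_k(b_l^k)-\varphi_k(a_l^k)+|A_{li}|\,O\big(\min(1,|b_l^k-a_l^k|)+|\delta_{li}|\big).$$
For $k=0$ the left side is zero.

Multiply by $A_{li}$ and sum over $l$. The error terms total $o(1)$ in $L^2$ by Hölder's inequality. With (12), we get
$$b^{k+1}-a^{k+1}=A\big(\varphi_k(b^k)-\varphi_k(a^k)\big)+o(1)$$
in mean square. The operator norm of $A$ has bounded moments, as for any Wigner matrix with sub-Gaussian entries. The vector it multiplies is bounded and tends to zero in norm. This completes the induction. □

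### PROOF OF LEMMA 7

We treat the three overlaps together by induction on $k$, with $v^{-1,(1)}=\tilde v^{-1,(1)}=0$. Let $R_N=(w,\tilde w)$ be one of the overlaps at step $k$, and let $R$ be its claimed limit.

By Lemmas 5 and 6, each of $w_1,\tilde w_1$ is close in $L^2$ to a bounded Lipschitz function of $\theta_1$ plus a sum over the first row. The coefficients of the sum are the entries of $\rho^{(1)}$, $v^{k-1,(1)}$ or $\tilde v^{k-1,(1)}$. They are $O(N^{1/4})$, and the overlaps of these vectors converge by Lemma 5 and the induction hypothesis.

Condition on all data that do not involve node $1$. The central limit theorem shows that the conditional mean of $w_1\tilde w_1$ tends to $R$ in $L^1$. Hence $\mathbb ER_N\to R$. By Lemma 6 and the definition of $\rho$, the overlap $R_N$ is close in $L^2$ to a bounded quantity $R_N^{(1)}$ that does not involve node $1$. By symmetry,
$$\mathbb ER_N^2=\mathbb E[w_1\tilde w_1R_N]=\mathbb E[w_1\tilde w_1R_N^{(1)}]+o(1)\to R^2 .$$
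This proves (6).

Now let $\tilde A$ be derived from $J^K$ exactly as $A$ is derived from $J$, and use the same node functions. The argument above applies with $\tilde p=\sigma=p$ and gives $d_k=r_k$. So $v^k$ is robust, and therefore rigid. It follows that $\mathbb E(m,v^k)\to c_k$. Together with Lemma 1, this gives (7). □

### PROOF OF THEOREM 1

(a) We have $P\propto e^YP'$ with $Y=\sum_{ij\text{ removed}}J_{ij}x_ix_j$. Under $P'$, we have $\mathbb E\langle Y^2\rangle=K_N\to0$, and $\langle e^{2|Y|}\rangle$ is tight. Hence $\langle|e^Y-1|\rangle\to0$ in probability. So the total variation distance between $P$ and $P'$ tends to zero.

(b) *Upper bound.* We claim that $r_k=c_k=u_k$ for the stated node functions. If this holds at step $k-1$, then in (6) we have $\mathbb EY^2=\mathbb EXY=pu_{k-1}$. Thus $X-Y$ is independent of $Y$, and
$$\mathbb E[F_{q_0}(\theta+\beta X)\mid\theta,Y]=F_{pu_{k-1}}(\theta+\beta Y).$$
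By (3), $r_k=c_k=\gamma(pu_{k-1})=u_k$. Lemmas 5 and 7 now give
$$\operatorname{err}(v^k)\to Q-u_k,\qquad\mathbb E\|\rho-v^k\|^2\to q_0-u_k.\tag{13}$$

*Lower bound.* Let $v$ be an estimator from the pruned model. Clipping it to $[-1,1]^N$ does not increase its error. Regard the removed edges as hidden, and let $\mathcal V$ be as in the proof of Lemma 2. For both rules $\kappa\ge K_N/C$, so $v$ is rigid. Therefore
$$\operatorname{err}(v)=Q-2\mathbb E(\rho,v)+\mathbb E\|v\|^2+o(1).\tag{14}$$

Let $\bar v^k$ and $\bar u_k$ be the output and the sequence from the upper bound for the unpruned graph. Then $\bar u_k\uparrow q_0$. By (13), replacing $\rho$ by $\bar v^k$ in (14) costs at most $2\sqrt{q_0-\bar u_k}+o(1)$. Since $v$ is $\mathcal V$-measurable,
$$2\mathbb E(\bar v^k,v)-\mathbb E\|v\|^2\le\mathbb E\big\|\mathbb E[\bar v^k\mid\mathcal V]\big\|^2=\mathbb E\big(\bar v^k(J),\bar v^k(\hat J)\big),$$
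where $\hat J$ is $J$ with the hidden signs redrawn.

Apply Lemma 7 to $J$ and $\hat J$. Their variance parameters equal $1$, and $\sigma=p$. Conditioning on the common part of $Y$ and $\tilde Y$ gives $d_k=\gamma(pd_{k-1})$, so $d_k=u_k$. Hence
$$\liminf\operatorname{err}(v)\ge Q-u_k-2\sqrt{q_0-\bar u_k}.$$
Let $k\to\infty$.

(c) Since $p=1$, the lemmas apply to the pruned model itself. So $\mathbb E\|m'\|^2\to Q$, and along a further subsequence $P'$ has a root $\rho'$ with $\|\rho'\|^2\to q_0$.

Let $v^k$ be the output from (b) on the pruned graph. The second limit in (13) holds for both $\rho$ and $\rho'$. Letting $k\to\infty$ gives $\mathbb E\|\rho-\rho'\|^2\to0$.

The sample $x'$ is an estimator from the pruned model, so it is rigid for $P$. Therefore, in probability,
$$(x,x')=(\rho,x')+o(1)=(\rho',x')+o(1)=\|\rho'\|^2+o(1)\to q_0 .$$
Thus $\mathbb E(m,m')\to q_0$, and $\operatorname{err}(m')\to2Q-2q_0$. □

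### PROOF OF COROLLARY 1

If $\mathbb E\|v\|^2>4$, then $\operatorname{err}(v)\ge1\ge\Delta$. Otherwise, fix the fields and the magnitudes of the couplings, and expand $v$ in products of signs. Each product involves at most $D_N$ edges. The probability that one of these edges is selected in forming $J^K$ is at most $D_NK/N$. Hence
$$\mathbb E\|v(J)-v(J^K)\|^2\le8D_NK/N\to0 .$$
The clipped estimator is therefore robust, and (14) applies to it. Its error is at least $Q-\mathbb E\|\rho\|^2+o(1)$, which tends to $\Delta$.

For Gaussian couplings, $|\partial m_i/\partial g_e|\le\beta/\sqrt N$. So the squared gradient of $m_i$ is at most $\beta^2N/2$. The Hermite components of $m_i$ of degree above $LN$ thus have total squared norm at most $\beta^2/(2L)$. □

### PROOF OF THEOREM 2

The formula is (7). If $\beta<1$, then $\gamma'\le\beta^2<1$ by Facts 1 and 3. So $\gamma$ has only one fixed point, and $\zeta$ is a point mass by (4). Then $Q=q_0$ and $F_{q_0}=\tanh$. For $p=1$,
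$$q_0+r_k-2c_k=\mathbb E\big(\tanh(\theta+\beta X)-\tanh(\theta+\beta Y)\big)^2\le\beta^2(q_0+r_{k-1}-2c_{k-1}),$$
so the error tends to zero. □

### PROOF OF THEOREM 3

As $h\to0$, the functional in (2) converges uniformly in $\zeta$. Its minimizer therefore converges weakly to the zero-field minimizer $\zeta_0$. By Fact 4, the support of $\zeta_0$ is an interval $[0,q_\beta]$, so $q_0\to0$. At zero field $\gamma(s)=s$ on this interval, which gives $\beta^2\Phi_{\zeta_0}''(0,0)^2=\gamma'(0)=1$. By (4) and Fact 1,
$$1-Q\to1/\beta,\qquad\Delta\to1-1/\beta .$$

We first bound $c_k$. View it as a function of the covariance $\mathbb EXY$. At covariance zero it lies in $[0,h^2]$, because $F_{q_0}$ and $\tanh$ are odd, increasing and $1$-Lipschitz. Its derivative is $\beta^2\mathbb E[F_{q_0}'\tanh']$, which lies in $[0,\beta^2(1-Q)]$. Together with Cauchy–Schwarz, this gives
$$|c_k|\le h^2+\beta^2p(1-Q)|c_{k-1}|,\qquad|c_k|\le\sqrt{q_0}.\tag{15}$$

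*Case $\beta^2\bar p<1$.* From $r_k\le h^2+\beta^2pr_{k-1}$ we get $r_k=O(h^2)$ uniformly in $k$. Use $\tanh t=t+O(|t|^3)$, Gaussian integration by parts, and $\mathbb E\theta F_0(\theta)=(1-Q)h^2+O(h^3)$. Uniformly in $k$,
$$r_k=h^2+\beta^2pr_{k-1}+O(h^4),\qquad c_k=(1-Q)(h^2+\beta^2pc_{k-1})+O(h^3).$$
The linear parts are contractions. Their fixed points give the first line of (8).

*Case $\beta^2\bar p\ge1$.* Put $s_k=h^2+\beta^2pr_{k-1}$. We have $\tanh^2t\ge t^2-\frac23t^4$ and $\mathbb E(\theta+\beta Y)^4\le3s_k^2$. Hence
$$s_{k+1}\ge h^2+\beta^2p\,s_k(1-2s_k).$$
Either $s_k>1/4$ infinitely often, or $s=\liminf_ks_k$ satisfies
$$s\,(1-\beta^2p+2\beta^2ps)\ge h^2 .$$
In both cases $h^{-2}\limsup_kr_k\to\infty$. If $\beta^2\bar p>1$, then $\limsup_kr_k$ even stays bounded away from zero.

For $\beta^2\bar p=1$, the first bound in (15) gives $c_k=O(h^2)$, since $\beta^2p(1-Q)\to1/\beta<1$. For $\beta^2\bar p>1$, the second bound gives $c_k\to0$ uniformly in $k$. This proves the second line of (8). It also proves that $\liminf(\mathcal E_h(1)-Q)>0$.

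On $[0,\beta^{-2})$, the derivative of the limit in (8) has the sign of
$$\beta(1-\beta\bar p)-\sqrt2(1-\beta^2\bar p)=\beta-\sqrt2+(\sqrt2-1)\beta^2\bar p .$$
So $p^*<\beta^{-2}$ is its unique minimizer. Applying (8) along convergent subsequences of $p_h$ shows that $p_h\to p^*$. Finally, $\mathcal E_h(p^*)-\Delta=q_0+O(h^2)\to0$. □

## APPENDIX B – RESULTS FROM RELATED WORK

**Fact 1** (Auffinger and Chen, 2015a; Jagannath and Tobasco, 2016; Chen, 2013, Lemma 2). *The function $\Phi_\zeta(s,\cdot)$ is smooth and even, with $|\Phi'|\le1$, $0<\Phi''\le1$ and $|\Phi'''|\le4$. It and its derivatives in $t$ are jointly continuous in $(\zeta,s,t)$, for the weak topology on $\zeta$. If $\zeta(\cdot)=a>0$ on $[s,s')$, then $e^{a\Phi(s,\cdot)}=H_{s'-s}e^{a\Phi(s',\cdot)}$. If $\zeta(\cdot)=0$ there, then $\Phi(s,\cdot)=H_{s'-s}\Phi(s',\cdot)$.*

**Fact 2** (Talagrand, 2011, Ch. 14; Carmona and Hu, 2006; Auffinger and Chen, 2015b). *Formula (2) holds for Gaussian couplings and arbitrary i.i.d. sub-Gaussian fields. Replacing the $g_{ij}$ by i.i.d. centered variables of variance one and bounded third absolute moment changes $\frac1N\mathbb E\log\mathcal Z$ by $O(N^{-1/2})$. The map $\zeta\mapsto\Phi_\zeta(0,t)$ is strictly convex for every $t$, so the minimizer in (2) is unique.*

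The free energy is locally Lipschitz in $\beta$, uniformly in $N$. So (2) also holds when the variance of $g_{ij}$ only tends to one.

**Fact 3** (Auffinger and Chen, 2015b; Chen, 2017). *Let $dX_s=\beta^2\zeta(s)\Phi'(s,X_s)\,ds+\beta\,dB_s$ with $X_0=\theta$, where $B$ is an independent Brownian motion. Put $\gamma(s)=\mathbb E\Phi'(s,X_s)^2$. Then*
$$\gamma'(s)=\beta^2\mathbb E\Phi''(s,X_s)^2,\qquad\mathbb E\Phi''(0,X_0)=\mathbb E\Phi''(1,X_1)+\int_0^1\zeta(s)\gamma'(s)\,ds .$$
*The derivative of the functional in (2) at $\zeta$ in the direction $\tilde\zeta-\zeta$ is*
$$\frac{\beta^2}2\int_0^1\big(\tilde\zeta(s)-\zeta(s)\big)\big(\gamma(s)-s\big)\,ds .$$

These identities hold for each fixed starting point, and we have averaged them over $\theta$. They imply (3) and (4) as follows.

For $s\le q_0$ the drift vanishes, which gives (3). By the derivative formula, the minimizer $\zeta$ is supported on the minima of $V(q)=\int_q^1(\gamma(s)-s)\,ds$. At a minimum in $(0,1)$ we have $\gamma(q)=q$ and $\gamma'(q)\le1$. For $h>0$ there are no other minima, because $V'(0)=-\mathbb EF_0(\theta)^2<0$ and $V'(1)=1-\gamma(1)>0$. Finally, $\Phi''(1,\cdot)=1-\tanh^2$, so
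$$\mathbb EF_0'(\theta)=1-\gamma(1)+\int\big(\gamma(1)-\gamma(q)\big)\,\zeta(dq)=1-Q .$$

**Fact 4** (Lopatto, 2026). *At zero field and for every $\beta>1$, the support of the minimizer in (2) is an interval $[0,q_\beta]$ with $q_\beta>0$.*

Fact 4 is used only in Theorem 3.
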